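\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title[A dichotomy for stability of accuracy]{A complexity dichotomy for the stability of accuracy during training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accuracy of a classifier can fall while its cross-entropy loss decreases. We ask whether one can tell efficiently, from the training set, that high accuracy will persist. For gradient flow on a single layer we settle this question. The probabilities predicted on the training set can be computed for all times at once, to precision $\eps$, in time polynomial in the input length and $1/\eps$, with no assumption on the data. This gives a stability test that misses only objects whose classification confidence is close to zero.

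Such objects are a real obstruction. Without a confidence gap, deciding stability is PSPACE-complete, even for separable data, and even for features in $\{0,\pm1\}$. On a separable set of $O(k)$ objects, accuracy can fall from $100\%$ to $1\%$ and recover $2^k$ times, and one such set works for gradient flow, gradient descent, shuffled SGD and momentum. For an object outside the training set, the eventual label is PSPACE-hard to predict even when it is assigned with high confidence. The hardness of stability extends to networks of any depth in the lazy regime.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A deep neural network (DNN) used for classification is judged by its accuracy, but it is trained by lowering a loss. We consider two classes. The training set $T$ is a list of $n$ objects $s_j$ with labels $y_j=\pm1$, repetitions allowed, and $\mu$ is the uniform probability measure on the list. A network with parameters $w$ produces a number $X(s,w)$, the difference of its two outputs before softmax. As in \cite{BJS,Sh}, the \emph{classification confidence} and the cross-entropy loss are
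\[
\delta X(s_j,w)=y_jX(s_j,w),\qquad L(w)=\frac1n\sum_{j}\log\bigl(1+e^{-\delta X(s_j,w)}\bigr).
\]
Along a training trajectory $w(t)$, the good and bad sets are
\[
G_\eta(t)=\{s\in T:\delta X(s,w(t))>\eta\},\qquad B_{-\eta}(t)=\{s\in T:\delta X(s,w(t))<-\eta\},
\]
and the accuracy is $\acc(t)=\mu(G_0(t))$.

Accuracy is called \emph{stable} if, once high, it stays high. Berlyand, Jabin and Safsten \cite{BJS} and Shmalo \cite{Sh} proved stability under doubling conditions. These conditions make the loss small at a time $t_0$. For any training that lowers the loss, one then has
\begin{equation}\label{lossbound}
\acc(t)\ge1-L(w(t_0))/\log2\qquad(t\ge t_0).
\end{equation}
The aim of \cite{Sh} is a criterion that involves only the training set and can be checked numerically. Both papers attribute instability to clusters of confidences near zero. This leaves two questions. Is there an efficient test that is necessary as well as sufficient? Are confidences near zero the only obstruction?

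We answer both questions for the single layer $X(s,w)=w\cdot s$, which includes training the last layer of a DNN over fixed features. Put
\[
x_j=y_js_j,\qquad \psi(u)=\frac1{1+e^u},\qquad \pi_j(w)=\psi(x_j\cdot w).
\]
We call the $x_j$ \emph{examples}. The number $\pi_j$ is the probability given to the wrong class. Gradient flow is
\begin{equation}\label{flow}
\dot w=-\nabla L(w)=\frac1n\sum_j\psi(x_j\cdot w)\,x_j,\qquad w(0)=0.
\end{equation}
We show that stability with confidence gap $\eta$ can be decided in time polynomial in the input length and $1/\eta$, however long training lasts. If $\eta$ may be exponentially small, the problem is PSPACE-complete. Hence no condition that can be checked in polynomial time characterizes stability, unless $\mathrm P=\mathrm{PSPACE}$.

\section{Motivation and a model example}

This section is informal and is not used in the proofs. Under gradient flow for the square loss in $\R^d$, each confidence is a constant plus at most $d$ real exponentials, so it changes sign at most $d$ times. Cross-entropy behaves differently because a well classified example exerts almost no force.

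Suppose that $w_1$ is moved slowly through large values, and that $T$ contains the example $e_2-\rho e_1$ with $\rho$ small. This example acts as a wall $w_2\ge\rho w_1$. It pushes $w_2$ up when necessary and never pulls it back, so
\[
w_2(t)/\rho\approx\max_{t'\le t}w_1(t').
\]
The reaction on $w_1$ has relative size only $\rho^2$. One example therefore gives a memory cell that hardly disturbs its input. We will see that a chain of such cells can evaluate a quantified Boolean formula.

This memory is stored in displacements that cost very little loss, so it should not be able to change a training probability by much. This suggests that the probabilities are easy to approximate, while the signs of small confidences are hard to predict.

\section{Main results and their interpretation}

All inputs are rational and written in binary.

\begin{defn}
An instance of \textsc{Stability} consists of $T$, times $t_0\le t_1\le\infty$ with $t_0$ finite, and $\eta\in(0,1]$. It is promised that the flow \eqref{flow} has $\mu(G_\eta(t_0))\ge0.99$ and satisfies one of the following. The task is to decide which.
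\begin{itemize}
\item \emph{Stable:} $\mu(G_\eta(t))\ge0.99$ for all $t$ between $t_0$ and $t_1$.
\item \emph{Collapse:} $\mu(B_{-\eta}(t))\ge0.99$ for some $t$ between $t_0$ and $t_1$.
\end{itemize}
\end{defn}

\begin{thm}[Dichotomy]\label{main}
\textsc{Stability} can be decided in time polynomial in the input length and $1/\eta$. For unrestricted $\eta$ it is PSPACE-complete. It remains PSPACE-complete under either of these restrictions:
\begin{itemize}
\item[(a)] $T$ is linearly separable and $t_1=\infty$;
\item[(b)] all features belong to $\{0,\pm1\}$.
\end{itemize}
\end{thm}

Both halves follow from more precise statements. The first computes the whole training history.

\begin{thm}[A test from the training set alone]\label{test}
Given $T$ and $\eps>0$, one can compute, in time polynomial in the input length and $1/\eps$, step functions $\hat\pi_j$ such that the flow \eqref{flow} satisfies
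\[
|\hat\pi_j(t)-\pi_j(w(t))|\le\eps\qquad\text{for all $j$ and all }t\ge0.
\]
Given also an interval $I$ and $\eta\in(0,1]$, one can compute, in time polynomial in the input length and $1/\eta$, a number $\mathcal A$ with
\[
\inf_{t\in I}\mu(G_\eta(t))\le\mathcal A\le\inf_{t\in I}\acc(t).
\]
\end{thm}

The second statement applies to many optimizers at once.

\begin{defn}
Let $Q\ge2$ be an integer. A curve $w(t)$, $t\ge0$, is a \emph{$Q$-run} on $T$ if there are functions $\alpha_j$, linear between integers and with $\alpha_j(0)=0$, such that $W(t)=\sum_j\alpha_j(t)x_j$ satisfies
\begin{align}
Q^{-1}\psi(x_j\cdot W(t))\le\alpha_j(t+1)-\alpha_j(t)&\le Q\,\psi(x_j\cdot W(t))&&(t=0,1,\dots),\label{R1}\\
|w(t)-W(t)|&\le Q&&(t\ge0).\label{R2}
\end{align}
\end{defn}

For data in the unit ball this covers gradient flow, gradient descent and mini-batch SGD with any order in each epoch, with or without heavy-ball momentum. Initial weights and step sizes may vary within polynomial bounds, and $\log Q$ is then polynomial (Appendix \ref{app}).

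Let $\Phi$ be a prenex quantified Boolean formula of length $|\Phi|$ with $k$ free variables. We regard it as a map $\{0,\dots,2^k-1\}\to\{0,1\}$.

\begin{thm}[Accuracy can be programmed]\label{program}
Fix $\gamma\in(0,1)$. In time polynomial in $k+|\Phi|$ and $\log Q$ one can construct $t_0$, $\eta>0$ and a separable training set $T$ in the unit ball, whose dimension and number of objects are $O_\gamma(k+|\Phi|)$, with the following property. For every $Q$-run there are times $2t_0<\tau_0<\tau_0'<\dots<\tau_{2^k-1}<\tau'_{2^k-1}$ such that:
\begin{itemize}
\item[(i)] $G_\eta(t)=T$ on $[t_0,2t_0]$, at every $\tau'_z$, and at every $\tau_z$ with $\Phi(z)=0$;
\item[(ii)] $\mu(B_{-\eta}(\tau_z))\ge1-\gamma$ whenever $\Phi(z)=1$;
\item[(iii)] if $\Phi\equiv0$, then $G_\eta(t)=T$ for all $t\ge t_0$.
\end{itemize}
\end{thm}

Taking $\Phi\equiv1$ gives $2^k$ collapses and recoveries with $O_\gamma(k)$ objects. The phenomenon does not depend on having very large or very small numbers in the data.

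\begin{thm}\label{boolean}
For the flow \eqref{flow}, Theorem \ref{program} holds with all features in $\{0,\pm1\}$, after the following changes. The set $T$ has polynomial size and dimension, and need not be separable or lie in the unit ball. The condition $G_\eta(t)=T$ becomes $\mu(G_\eta(t))\ge1-\gamma$. Part \textup{(iii)} holds up to a time $t_1\ge\tau'_{2^k-1}$ that is constructed along with $T$.
\end{thm}

Finally, Theorem \ref{test} has no analogue for unseen objects, unless $\mathrm P=\mathrm{PSPACE}$.

\begin{thm}\label{unseen}
Given $Q$ and a formula $\Phi$ without free variables, one can construct in polynomial time a separable $T$ in the unit ball and an object $s_*$ with the following property. For every $Q$-run and all large $t$, we have $w(t)\cdot s_*\ge100$ if $\Phi$ is true, and $w(t)\cdot s_*\le-100$ if $\Phi$ is false. For the flow \eqref{flow} the same conclusion can be obtained, without separability, with all features in $\{0,\pm1\}$.
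\end{thm}

\subsection{Interpretation}
The bound $\mathcal A$ is always valid. It falls short of the true minimum accuracy by at most the largest mass ever found in the window $0<\delta X\le\eta$. So confidences near zero are the only obstruction to an efficient test, and by Theorem \ref{program} the obstruction cannot be removed.

The hardness results concern worst cases. They use exponentially long training and exponentially small confidences, and Theorem \ref{test} shows that superpolynomially small confidences are unavoidable unless $\mathrm P=\mathrm{PSPACE}$. The test relies on convexity, and we do not claim it when hidden layers are trained. We do not treat Adam or weight decay.

\section{Previous results in this direction}

The conditions of \cite{BJS,Sh} are sufficient only. They apply to deep networks and to any algorithm that lowers the loss, but they certify no more than \eqref{lossbound}. Gusev, Golikov and Yarotsky \cite{GGY} prove that accuracy can rise, collapse and recover in factorized linear networks with square loss and small initialization. Do, Jentzen and Kuckuck \cite{DJK} prove non-oscillation for definable gradient flows, which implies that the accuracy of \eqref{flow} changes only finitely often. Theorem \ref{program} shows that the number of collapses can be exponential in $n$, already for a convex loss.

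The closest hardness result is due to Chatziafratis, Roughgarden and Wang \cite{CRW}. They show that online gradient descent for support vector machines simulates polynomial space. Their examples are presented in a prescribed cyclic order, and individual updates carry out the instructions. Our construction does not depend on the order or the step sizes, and it works in continuous time. There are analogous results for the simplex method \cite{FS}. Regularization paths can also be exponentially complex \cite{GJM}, but each of their points solves one convex program.

On separable data the direction of $w(t)$ converges to the maximum margin separator \cite{So}, which is easy to compute. In the separable case of Theorem \ref{unseen}, $s_*$ is orthogonal to that direction.

We borrow several tools. Lemma \ref{prox} adapts the energy estimate for implicit Euler schemes in \cite{NSV}. The link between walls and running maxima is Skorokhod's reflection formula; see \cite{HR}. Repeated folding is used as in \cite{Te}. It is classical that matrices with small integer entries can be exponentially ill conditioned \cite{AV}. Section \ref{deep} uses lazy training \cite{COB}.

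\section{Proof of Main Result 1: the stability test}

Here $w(t)$ solves \eqref{flow}, and $\|\cdot\|$ is the root mean square norm on $\R^n$. The second derivative of $\log(1+e^{-u})$ is $|\psi'(u)|\le1/4$. Hence, for all $v,w$,
\begin{equation}\label{coco}
L(v)\ge L(w)+\nabla L(w)\cdot(v-w)+2\|\pi(v)-\pi(w)\|^2.
\end{equation}
The constants in the next two lemmas do not depend on the data at all.

\begin{lem}\label{holder}
For $0<t\le t'$ we have $\|\pi(w(t'))-\pi(w(t))\|^2\le(t'-t)/(4t)$.
\end{lem}

\begin{proof}
Differentiating the flow gives
\[
-\frac d{dt}|\dot w|^2=\frac2n\sum_j|\psi'(x_j\cdot w)|\,(x_j\cdot\dot w)^2\ge8\Bigl\|\frac d{dt}\pi(w)\Bigr\|^2.
\]
So the speed decreases, and $t|\dot w(t)|^2\le\int_0^t|\dot w|^2\le\log2$. Integrate the display over $[t,t']$ and apply Cauchy--Schwarz.
\end{proof}

\begin{lem}\label{prox}
Let $t>0$, let $M\ge1$ be an integer, and put $h=t/M^2$. Let $z_0=0$, and let $z_{i+1}$ minimize $L(z)+|z-z_i|^2/(2h)$. Then
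\[
\Bigl\|\pi(w(t))-\frac1M\sum_{i=M^2+1}^{M^2+M}\pi(z_i)\Bigr\|\le M^{-1/2}.
\]
\end{lem}

\begin{proof}
On $(ih,(i+1)h]$ put $\bar z=z_{i+1}$, and let $\hat z$ interpolate linearly from $z_i$ to $z_{i+1}$. Then $\hat z'=-\nabla L(\bar z)$ and $\nabla L(\bar z)\cdot(\bar z-\hat z)\le0$. By convexity and \eqref{coco},
\begin{align*}
\tfrac12\bigl(|w-\hat z|^2\bigr)'&\le\nabla L(w)\cdot(\hat z-w)+\nabla L(\bar z)\cdot(w-\bar z)\\
&\le L(\hat z)-L(\bar z)-2\|\pi(w)-\pi(\bar z)\|^2.
\end{align*}
The integral of $L(\hat z)-L(\bar z)$ over one step is at most $\frac h2(L(z_i)-L(z_{i+1}))$. Summing gives $\int_0^\infty\|\pi(w)-\pi(\bar z)\|^2\le h/4$. Thus the averages of $\pi(w)$ and $\pi(\bar z)$ over $(t,t+Mh]$ differ by at most $(4M)^{-1/2}$. By Lemma \ref{holder}, the first average is within $(4M)^{-1/2}$ of $\pi(w(t))$.
\end{proof}

\begin{lem}\label{horizon}
For $\eps\in(0,1)$ one can compute $t_*$, with $\log t_*$ polynomial in the length of $T$ and $\log(1/\eps)$, such that for all $t,t'\ge t_*$,
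\[
L(w(t))\le\inf L+\eps^2/2,\qquad\|\pi(w(t))-\pi(w(t'))\|\le\eps.
\]
\end{lem}

\begin{proof}
Take any $w$ with $L(w)\le\log2$, so that all $x_j\cdot w\ge-n$. Let $r=\log(4/\eps^2)$. The system $x_j\cdot v\ge\min(x_j\cdot w,r)$ is feasible. By Cramer's rule on a minimal face, it has a solution with $|v|\le C(n+r)$, where $\log C$ is polynomial in the length of $T$. This solution has $L(v)\le L(w)+\eps^2/4$.

Integrating $\frac12(|w(t)-v|^2)'\le L(v)-L(w(t))$ gives $L(w(t))\le L(v)+|v|^2/(2t)$, and the first claim follows. Applying \eqref{coco} twice at the midpoint of any $v,w$ gives $\|\pi(v)-\pi(w)\|^2\le L(v)+L(w)-2\inf L$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Assume $\eps<1$. Put $\eps'=\eps/(4\sqrt n)$ and $t_-=\eps'/(1+\max_j|x_j|^2)$. Before $t_-$ all confidences are at most $\eps'$ in absolute value, and we output $1/2$.

Cover $[t_-,t_*]$, with $t_*$ from Lemma \ref{horizon} for $\eps'$, by a geometric grid whose ratio lies between $1+\eps'^2/2$ and $1+\eps'^2$. The grid has polynomially many points. At each point apply Lemma \ref{prox} with $M=\lceil\eps'^{-2}\rceil$. Each $z_i$ solves a strongly convex program, which the ellipsoid method solves to polynomially many bits in polynomial time \cite{GLS}. Proximal maps are nonexpansive, so these errors only add up. Extend the values as step functions. Lemmas \ref{holder} and \ref{horizon} bound the total error by $4\eps'$ in $\|\cdot\|$, hence by $\eps$ in each coordinate.

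For the second claim take $\eps=\eta/10$, and let $\mathcal A$ be the minimum over $I$ of the fraction of $j$ with $\hat\pi_j<\frac12-\eps$. Each such object is correctly classified. Each object in $G_\eta$ is counted, because $\psi(\eta)\le\frac12-\frac\eta5$.
\end{proof}

\section{Proof of Main Result 2: programming the accuracy}\label{sec6}

\subsection{Circuits with memory}
A \emph{signal} is a continuous function on $[0,\infty)$. A \emph{circuit} forms new signals from its inputs, one gate at a time. A gate takes an integer linear combination $\varphi$ of earlier signals and returns either
\[
\varphi_+=\max(\varphi,0)\qquad\text{or}\qquad\varphi^*(t)=\max_{t'\le t}\varphi_+(t').
\]
Write $\clip(\varphi)=\varphi_+-(\varphi-1)_+$. The next lemma is proved in Appendix \ref{app}.

\begin{lem}\label{formula}
Given $\Phi$, one can build in polynomial time an integer $q=O(|\Phi|)$ and a circuit with $O(k+|\Phi|)$ gates whose inputs are the constant $1$ and the time variable $s$. Its output $A_0(s)$ has the form $\clip(\varphi)$, vanishes at integers, and satisfies
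\[
A_0\bigl((z+1)2^q-\tfrac12\bigr)=\Phi(z)\qquad(0\le z<2^k).
\]
If $\Phi\equiv0$, then $A_0\equiv0$.
\end{lem}

Training supplies neither a constant nor a clock, so we make both from two nondecreasing inputs $a,b$ that start at $0$. Let $N=k+q$, and let $Z$ be the least power of two above $2^N(100Q)^4$. The first two gates are the copies $a^*=a$ and $b^*=b$, and later gates read only the copies. Define
\[
U=(a-b)^*,\qquad S=(b-Z^2a)^*,\qquad V=(S-2^NU)_+.
\]
Feed $(U,S)$ into the circuit of Lemma \ref{formula} in place of $(1,s)$, and call the output $A$. At all times $0\le A\le U\le a$.

We rewrite this circuit, which has $d=O(k+|\Phi|)$ gates, in terms of nondecreasing signals
\begin{equation}\label{ratchet}
\hat p_a=a,\quad\hat p_b=b,\quad\hat p_i(t)=\max_{t'\le t}\ \max_{\varphi\in\mathcal F_i}\varphi(\hat p(t'))_+\quad(1\le i\le d).
\end{equation}
Here $\mathcal F_i$ consists of one or two integer linear forms in the earlier coordinates. Inductively, every old signal is a linear form in $\hat p$. A gate $\varphi^*$ already has the required shape. For a gate $\varphi_+$, write $\varphi=\varphi'-\varphi''$ by splitting the coefficients by sign, and take $\mathcal F_i=\{\varphi',\varphi''\}$. Both forms give nonnegative nondecreasing signals, so $\hat p_i=\max(\varphi',\varphi'')$ and $\varphi_+=\hat p_i-\varphi''$.

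Let $H\ge2$ be an integer bound for the $\ell^1$ norms of all these forms and of the forms representing $U-2A$ and $U-2A+V$. Each gate multiplies such norms by a factor of polynomial bit length, so $\log H$ is polynomial.

\subsection{The training set}
The coordinates are $a,b,1,\dots,d+1$, in this order. The number $n$ of examples will not depend on the following constants. Put $\Gamma=nQZd(2H)^{d+2}$, let $\rho$ be the largest power of $1/2$ below $\Gamma^{-20}$, and set
\[
\kappa=Z^{-6},\quad\zeta=\rho^{2d+3},\quad\sigma=\rho^{2d+5},\quad\lambda_a=\lambda_b=1/\sigma,\quad\lambda_i=\rho^i/\sigma.
\]
We use the normalized weights $v_l=W_l/\lambda_l$ and the slow time $\theta=\sigma^2t$. For a form $\varphi$ of norm at most $H$ in the coordinates before $i$, let
\[
[\varphi]_i=\sum_l\varphi_l\,\frac{\lambda_i}{\lambda_l}\,e_l.
\]
This vector has $\ell^1$ norm at most $H\rho$, and $[\varphi]_i\cdot W=\lambda_i\varphi(v)$. There are three kinds of examples:
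\[
\begin{array}{lll}
\text{kind}&x&x\cdot W\\ \hline
\text{two \emph{drivers}}&\sigma e_a,\quad\kappa\sigma e_b&v_a,\quad\kappa v_b\\[2pt]
\text{\emph{walls}, }\varphi\in\mathcal F_i&\rho(e_i-[\varphi]_i)&\rho\lambda_i(v_i-\varphi(v))\\[2pt]
\text{\emph{probes}, }\chi\in\{0,1\}&\sigma\rho^{d+2}(\chi e_{d+1}+[\varphi]_{d+1})&\zeta(\chi v_{d+1}+\varphi(v))
\end{array}
\]
Each driver occurs once and each wall at least once. The probes will be chosen later. All examples have norm at most $2\rho$.

Fix a $Q$-run. For probes we use only $0\le\alpha_j(t+1)-\alpha_j(t)\le Q$, and not the full condition \eqref{R1}. Define the nondecreasing functions
\[
p_a=a=\sigma^2\alpha_a,\quad p_b=b=\kappa\sigma^2\alpha_b,\quad p_i=\frac\rho{\lambda_i}\sum_{\text{walls of }i}\alpha_j,\quad P=\rho\sigma^2\sum_{\text{probes}}\alpha_j,
\]
where $\alpha_a,\alpha_b$ belong to the drivers. These $a,b$ are the inputs used in \eqref{ratchet}. Expanding $W=\sum\alpha_jx_j$ gives $0\le v_{d+1}\le P$ and
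\begin{equation}\label{reaction}
|v_l-p_l|\le Y:=H\rho^2\Bigl(P+\sum_{i=1}^dp_i\Bigr)\qquad(l=a,b,1,\dots,d).
\end{equation}

\subsection{The run follows the circuit}
A \emph{step} goes from one integer time to the next, and $\Delta$ denotes the change in a step.

\begin{lem}\label{walls}
Every wall has $x\cdot W\ge0$ at all times, and $x\cdot W\ge\log(\rho/\sigma)$ for $\theta\ge1$. For $\theta\ge1$, the confidence $x\cdot W$ of a driver does not decrease in any step at whose start it is at most $2$.
\end{lem}

\begin{proof}
In one step any confidence changes by at most $4nQ\rho^2\le1/2$. Let $u$ be the least wall confidence at the start of a step, and let $u_*=\log(\rho/\sigma)$. Suppose $u\le u_*+1$, so that $\psi(u)\ge\sigma/(4\rho)$.

A wall has squared norm at least $\rho^2$. Its inner product is at least $-3H\rho^3$ with any wall, and at least $-H\rho^2\sigma$ with any other example. So a wall whose confidence is at most $u+1$ gains at least
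\[
\rho^2\psi(u)\Bigl(\frac1{3Q}-4nQH\rho\Bigr)\ge\frac{\rho\sigma}{16Q}.
\]
The other walls end the step above $u+\frac12$. Hence $u$ gains at least $\rho\sigma/(16Q)$. Starting from $0$, it reaches $u_*$ within $\sigma^{-2}$ steps and never falls below $u_*$ again.

From then on, walls have $\Delta\alpha_j\le Q\sigma/\rho$. A driver $x$ with confidence at most $2$ therefore gains at least $|x|\bigl(|x|/(9Q)-nQH\rho\sigma\bigr)$. This is positive because $|x|\ge\kappa\sigma$.
\end{proof}

We use two comparisons for a nondecreasing sequence $z$ and a constant $0<c\le1$. In each, the hypothesis on $\Delta z$ is assumed up to the integer time $t$.
\begin{align}
z(0)\le0,\ \Delta z\le c\psi(z)&\ \Longrightarrow\ z(t)\le\log(1+2ct),\label{up}\\
z(0)\ge0,\ \Delta z\ge c\psi(z)&\ \Longrightarrow\ z(t)\ge\log(1+ct/2).\label{down}
\end{align}
Indeed, $\Delta e^z\le2e^z\Delta z\le2c$ in the first case, and $\Delta e^z\ge e^z\Delta z\ge c/2$ in the second. Put
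\[
R(t)=1+a+b+P+\log(1+\theta).
\]

\begin{lem}\label{track}
At all times $Y\le\rho R$, and $|\varphi(v)-\varphi(\hat p)|\le\rho R$ for every form $\varphi$ of norm at most $H$ in the coordinates $a,b,1,\dots,d$.
\end{lem}

\begin{proof}
Let $M_i(t)$ be the right side of \eqref{ratchet} with $p$ in place of $\hat p$. Fix an integer $t$. Wall confidences are nonnegative and $p_i$ is nondecreasing, so \eqref{reaction} gives $p_i(t)\ge M_i(t)-2HY(t)$.

For the opposite bound, consider
\[
z(t')=\rho\lambda_i\bigl(p_i(t')-M_i(t)-2HY(t)\bigr)\qquad(t'\le t).
\]
This is at most the confidence of each wall of $i$. Hence $\Delta z\le nQ\rho^2\psi(z)$, and \eqref{up} gives $z(t)\le\log(1+t)$. Since $\rho\lambda_i\ge\rho^{-4}$ and $\log(1+t)\le\log(1+\theta)+2\log(1/\sigma)\le R/\rho^2$, we have
\begin{equation}\label{logt}
\log(1+t)/(\rho\lambda_i)\le\rho^2R.
\end{equation}
Each $p_l$ changes by at most $\rho^4$ in a step. So at all real times
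\[
|p_i-M_i|\le E:=2HY+2\rho^2R.
\]

The function $E$ is nondecreasing. Induction on $i$ gives $|p_i-\hat p_i|\le(2H)^iE$ and $\hat p_i\le H^i(a+b)$. Inserting these in the definition of $Y$ gives $Y\le\Gamma\rho^2(R+Y)$, so $Y\le2\Gamma\rho^2R$. Finally,
\[
|\varphi(v)-\varphi(\hat p)|\le H\bigl(Y+(2H)^dE\bigr)\le\Gamma^3\rho^2R\le\rho R.\qedhere
\]
\end{proof}

\begin{lem}\label{clock}
Let $t_0=9Q/\sigma^2$ and $t_1=Z^{10}/\sigma^2$.
\begin{itemize}
\item[(a)] For $t\le t_1$, both $\rho R$ and $P$ are at most $Z^{-9}$.
\item[(b)] For $t\ge t_0$, we have $U\ge1/2$, and both drivers have $x\cdot W\ge\kappa^2$.
\item[(c)] For $t\ge t_1$, we have $R\le2(b+P)$ and $V-2U\ge b-(b+P)/8$.
\item[(d)] On $[t_0,t_1]$ we have $A=UA_0(S/U)$. The ratio $S/U$ is continuous and nondecreasing there. It vanishes on $[t_0,2t_0]$ and exceeds $2^N$ at $t_1$. While it is positive, $U=U(t_1)$.
\end{itemize}
\end{lem}

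\begin{proof}
(a) Since $\psi\le1$, we have $a\le Q\theta$, $b\le\kappa Q\theta$ and $P\le nQ\rho\theta$. Thus $R\le Z^{11}$ for $t\le t_1$, and (a) follows from the choice of $\rho$.

Next put $f=\log(1+2Q\theta)$ and $g=\kappa^{-1}\log(1+\kappa^2\theta/(2Q))$. Apply \eqref{up} to $a-Y(t)$ and \eqref{down} to $\kappa(b+Y(t))$. Allowing for one step of interpolation, we get at all times
\begin{equation}\label{fg}
a\le f+2\rho R,\qquad b\ge g-2\rho R.
\end{equation}
The ratio $g/f$ is nondecreasing in $\theta$. To see this, differentiate its logarithm and use that $u/((1+u)\log(1+u))$ decreases in $u$. For $\theta\le Z^{10}$ we have $g\ge\kappa\theta/(4Q)$. Evaluating at $\theta=Z^7$ and $\theta=Z^{10}$ gives
\begin{equation}\label{ratio}
g\ge2f\quad(\theta\ge Z^7),\qquad g\ge Z^3f\quad(\theta\ge Z^{10}).
\end{equation}

(b) While $a\le1$ and $t\le t_1$, we have $\psi(v_a)\ge\psi(2)\ge1/9$. Hence
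\begin{equation}\label{alow}
a\ge\min\bigl(1,\theta/(9Q)\bigr).
\end{equation}
At $t_0$ this gives $a\ge1$, while $b\le1/2$. So $U\ge1/2$ from then on. At $t_0$ we also have $v_a\ge1/2$ and $v_b\ge9\kappa/4-3Z^{-9}\ge\kappa$. Lemma \ref{walls} and the bound $1/2$ on a single step keep both driver confidences at least $\kappa^2$.

(c) By \eqref{fg} and \eqref{ratio}, $f\le(b+2\rho R)/Z^3$. Also $R\le b+P+3f+2\rho R$. Hence $R\le2(b+P)$ and $a\le b/Z^3+6\rho(b+P)$. Since $U\le a$,
\[
V-2U\ge b-(Z^2+2^N+2)a\ge b-2Z^2a\ge b-(b+P)/8.
\]

(d) For $\theta\le Z^7$, \eqref{alow} and $b\le\kappa Q\theta$ give $b\le Z^2a$, so $S=0$. For $Z^7\le\theta\le Z^{10}$, \eqref{fg} and \eqref{ratio} give $b>a$, so $U$ is constant. All gates are positively homogeneous. By induction on the gates, each gate from Lemma \ref{formula} therefore equals $U$ times its original value at $s=S/U$, in both phases. Finally, (a) and (c) give $V(t_1)>0$.
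\end{proof}

By Lemmas \ref{track} and \ref{clock}(a), together with \eqref{R2}, every probe satisfies
\begin{equation}\label{readout}
|x\cdot w(t)-\zeta\varphi(\hat p(t))|\le\zeta/10\qquad(t\le t_1).
\end{equation}

\subsection{Proof of Theorem \ref{program}}
Use each wall once, and add $\lceil(2d+2)/\gamma\rceil$ copies of the probe with $\chi=1$ and $\varphi(\hat p)=U-2A+V$. Every example has positive inner product with $(1,\dots,1)$, so $T$ is separable. Put $\eta=\zeta/5$. By Lemmas \ref{walls} and \ref{clock}(b) and by \eqref{R2}, all walls and drivers belong to $G_\eta(t)$ for $t\ge t_0$.

Let $\tau_z$ and $\tau'_z$ be the first times at which $S/U$ equals $(z+1)2^q-\frac12$ and $(z+1)2^q$. Then $\varphi(\hat p)=U(1-2\Phi(z))$ at $\tau_z$. At $\tau_z'$ and on $[t_0,2t_0]$ we have $\varphi(\hat p)=U$. Since $U\ge1/2$, \eqref{readout} gives (i) and (ii).

If $\Phi\equiv0$, then $\varphi(\hat p)\ge U$ on $[t_0,t_1]$, and \eqref{readout} gives (iii) on this interval. For $t\ge t_1$ we use $v_{d+1}=P$ and Lemma \ref{clock}(c):
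\[
v_{d+1}+\varphi(v)\ge P+V-2U-\rho R\ge\tfrac34(b+P)\ge\tfrac38.
\]
By \eqref{R2}, the probes stay in $G_\eta(t)$ forever.\qed

\begin{remark}
The collapses also occur at small loss. By repeating a wall we can make the probes a small fraction $p$ of $T$. Lemma \ref{walls} then gives $L(w(t_0))\le(p+3/n)\log2$, while a collapse lowers accuracy to $1-p$. So it is PSPACE-hard to tell whether accuracy stays perfect or comes within $3/n$ of the bound \eqref{lossbound}.
\end{remark}

\subsection{Proof of Theorem \ref{unseen} for separable data}
Use no probes, and append $(2A-V)^*$ and $(U-V)^*$ as gates $d-1$ and $d$. By Lemma \ref{clock}(d), their values at $t_1$ are $2\Phi U$ and $U$. Hence $v_{d-1}-v_d$ is within $Z^{-9}$ of $(2\Phi-1)U$ at that time.

Each of these two coordinates is changed only by its own wall, so $v_i=p_i\ge0$ for $i=d-1,d$. For $t\ge t_1$, Lemmas \ref{track} and \ref{clock}(c) show that both wall forms satisfy $\varphi(v)\le-3R/8$. By \eqref{logt}, both wall confidences are at least $2\log(1+t)$. So each $\alpha_j$ of these walls grows by at most $Q$ after $t_1$, and $v_{d-1},v_d$ move by at most $\rho$.

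Take $s_*=\rho e_{d-1}-e_d$. Then $W\cdot s_*=\lambda_d(v_{d-1}-v_d)$ has the required sign and absolute value at least $\lambda_d/4$ for $t\ge t_1$. Since $\lambda_d\ge\rho^{-5}$, the claim follows from \eqref{R2}.\qed

\section{Main Result 3: features in $\{0,\pm1\}$}

We replace each number by its binary digits, and add examples that hold the corresponding weights near a geometric progression. The slow part of the new flow is then a $2$-run on the old set.

\subsection{Proof of Theorem \ref{boolean}}
\emph{Step 1: encoding.} Use Section \ref{sec6} with $Q=2$, each wall once, and two probes $\pm x_o$, where $x_o$ has $\chi=0$ and $\varphi(\hat p)=U-2A$. All entries lie in $[-1,1]$ and are multiples of $2^{-r}$, with $r$ polynomial. Replace coordinate $i$ by a block of features $(i,0),\dots,(i,r)$. Replace each example $x$ by the vector $\tilde x$ of its signed binary digits. Then $\tilde x\cdot\mathbf n_i$ is the $i$th entry of $x$, where
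\[
\mathbf n_i=\sum_{l=0}^r2^{-l}e_{i,l},\qquad\nu:=|\mathbf n_i|^2\in[1,\tfrac43].
\]
Let $F\ge1$ be an integer bound, of polynomial size, for the sum of the $|\tilde x|$. The new set consists of:
\begin{itemize}
\item the encoded drivers and walls;
\item $1000F^2$ copies of each of the \emph{links} $\pm(e_{i,l}-\frac12e_{i,l-1})$, $1\le l\le r$;
\item one copy of $-\tilde x_o$, and $m$ copies of $\tilde x_o/m$.
\end{itemize}
Here $m$ is even and so large that the last group is a fraction at least $1-\gamma$ of the set. Rescale time so that the flow is $\dot{\tilde w}=\sum\psi(x\cdot\tilde w)x$, summed over the new set. Write $\tilde w=\sum_iw_i\mathbf n_i+\xi$ with $\xi$ orthogonal to all $\mathbf n_i$. Then $\tilde x\cdot\tilde w=x\cdot w+\tilde x\cdot\xi$.

\emph{Step 2: the slow part is a run.} The links are orthogonal to the $\mathbf n_i$, so they act only on $\xi$. In each block, the matrix $J$ with rows $e_{i,l}-\frac12e_{i,l-1}$ satisfies $|J^{\mathsf T}c|\ge|c|/2$ for all $c$. Hence $|J\xi|\ge|\xi|/2$ in that block. A pair of links $\pm x$ exerts the force $-x\tanh(x\cdot\xi/2)$, and $u\tanh(u/2)\ge u^2/4$ for $|u|\le3/2$.

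So while $|\xi|\le1$, the link force has inner product at most $-62F^2|\xi|^2$ with $\xi$, and the same holds block by block. All other forces have total norm at most $F$. Thus $|\xi|\le1/(60F)$ for all time, and $|\tilde x\cdot\xi|\le1/60$.

Projecting the flow gives $\dot w=\nu^{-1}\sum_j\psi_jx_j$, summed over the old set. Here $\psi_j=\psi(\tilde x_j\cdot\tilde w)$ for drivers and walls, and $0\le\psi_j\le1$ for the two probes. Define $\alpha_j=\nu^{-1}\int_0^t\psi_j$ at integer times. Since $|\dot w|\le2n\rho$ and $\log\psi$ is $1$-Lipschitz, all hypotheses of Section \ref{sec6} hold with $Q=2$.

\emph{Step 3: the sign of the probes survives.} Let $\xi^\circ$ be the part of $\xi$ outside the blocks $a,b$. The drivers do not act on $\xi^\circ$. The vector $\tilde x_o$ vanishes on those two blocks, because the circuit reads only the copies of $a,b$. Put $u=\tilde x_o\cdot\tilde w$ and $E=F|\xi^\circ|$, so that $|u-x_o\cdot w|\le E$.

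The forces of the last $m+1$ examples nearly cancel. Their sum is $(\psi(u/m)-\psi(-u))\tilde x_o$, which has norm at most $F|u|/2$. For $\theta\ge1$ the walls exert a total force of at most $2F\sigma/\rho=2F\rho\zeta$. By \eqref{readout} and $|U-2A|\le U$, we have $|x_o\cdot w|\le\zeta(U+0.1)$. Therefore
\[
\dot E\le F^2\bigl(-60E+\zeta(U+0.2)\bigr)\qquad\text{a.e. on }[\sigma^{-2},t_1].
\]
The signal $U$ is nondecreasing, $E\le1$, and $t_0\ge2\sigma^{-2}$. So $E\le\zeta U/10$ on $[t_0,t_1]$. With \eqref{readout} and $U\ge1/2$, this gives
\[
|u-\zeta(U-2A)|\le0.3\,\zeta U\qquad\text{on }[t_0,t_1].
\]
The $m$ copies have confidence $u/m$. Parts (i)--(iii) now follow up to $t_1$ as before, with $\eta=\zeta/(4m)$.

\emph{Step 4: removing fractions.} Replace each feature by $m$ copies. Put an entry $\pm1$ on all the copies. Replace an entry $\pm\frac12$ of a link by $\pm1$ on the first half of the copies in half of the occurrences of that link, and on the second half in the others. Replace an entry $\pm1/m$ by $\pm1$ on the $i$th copy in the $i$th occurrence of $\tilde x_o/m$.

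If every copy carries $1/m$ of the old weight, all confidences are unchanged and every copy receives the old force. So this subspace is invariant, and the flow on it is the old flow up to a rational change of time. We rescale $t_0,t_1$ accordingly.\qed

\smallskip
Steps 1, 2 and 4, with no probes and $m=2$, apply to the set used for Theorem \ref{unseen}. Step 2 holds for all time, and $|\tilde s_*\cdot\xi|\le1$. This proves the remaining part of Theorem \ref{unseen}.

\subsection{Proof of Theorem \ref{main}}
The number $\mathcal A$ of Theorem \ref{test} is at least $0.99$ in the stable case and at most $0.01$ otherwise. This gives the first claim.

Deciding a quantified Boolean formula is PSPACE-complete \cite{SM}. Theorems \ref{program} and \ref{boolean}, with $k=0$ and $\gamma=0.01$, give hardness under (a) and (b).

For membership, apply Lemma \ref{horizon} with $\eps=\eta/(100n)$. After $t_*$, no object can pass from $G_\eta$ to $B_{-\eta}$, and an object that ever lies in $B_{-\eta}$ stays in $B_{-\eta/2}$. So it suffices to follow the confidences to precision $\eta/4$ until $\min(t_1,\max(t_0,t_*))$. Use Euler's method with exponentially small steps and rounding errors. Since $\nabla L$ is monotone, the distance to the true solution is at most the integral of the defect in \eqref{flow}. Only the current iterate and a counter are stored, and both have polynomially many bits.\qed

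\section{Main Result 4: deep networks and general activation functions}\label{deep}

Fix any number of hidden layers and their widths. Write the network as $\Psi(W_1s+\beta_1,\vartheta)$, where $W_1,\beta_1$ form the first affine layer and $\vartheta$ collects the other parameters. Start with $W_1=0$ and with fixed $(\beta_1,\vartheta)$ such that:
\begin{itemize}
\item $\Psi$ vanishes at this point and is $C^2$ near it;
\item the gradient $c$ of $\Psi$ in its first argument is nonzero there.
\end{itemize}
This allows the absolute value, ReLU, Leaky ReLU and smooth activations. Use the output $X=\Lambda\Psi$, which amounts to changing the base of softmax, and train all parameters by gradient flow. If a kink is met later, we assume only that the loss does not increase.

\begin{thm}
For a suitable $\Lambda$ with $\log\Lambda$ polynomial in $k+|\Phi|$, parts \textup{(i)--(iii)} of Theorem \ref{program} hold for this network, with rescaled times and with $\eta/2$ in place of $\eta$. In particular, stability of accuracy is PSPACE-hard for every such network, when $\Lambda$ is part of the input.
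\end{thm}

\begin{proof}
Take the $x_j$ of Theorem \ref{program}, with $Q$ large enough for \eqref{flow}. Train on the $2n$ labelled objects $(x_j,+1)$ and $(-x_j,-1)$. Let $\mathbf w$ denote all parameters, and put $\omega(t)=\Lambda(\mathbf w(t/\Lambda^2)-\mathbf w(0))$.

Initially, the gradient of $y\Psi$ at these objects is $z_j^\pm=(cx_j^{\mathsf T},\pm c')$, where $c'$ is the gradient in $(\beta_1,\vartheta)$. Consider the flow \eqref{flow} for the examples $z_j^\pm$. By symmetry its second component stays zero. Its confidences at time $t$ are $x_j\cdot w(|c|^2t)$, where $w$ is the flow for the $x_j$.

By Lemma \ref{horizon} there is a time $t_*\ge1$ of polynomial bit length, later than $t_1/|c|^2$, at which this linear model has loss below $1/(8n)$. The constants below depend only on $\Psi$ and its initial point, since $|x_j|\le1$. If $\Lambda/t_*$ is large, then up to $t_*$ we have $|\omega|=O(t_*)$, and the parameters stay where $\Psi$ is $C^2$.

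By Taylor's formula, the network confidences are $z_j^\pm\cdot\omega+O(t_*^2/\Lambda)$, and $\omega$ solves the linear model's flow with defect $O(t_*^2/\Lambda)$. By monotonicity, the confidences of the two models differ by $O(t_*^3/\Lambda)$. Choose $\Lambda$ to make this smaller than $\min(\eta/2,1/(56n))$. This gives the claims up to $t_*$. Afterwards the network loss stays below $1/(7n)$, which forces all $2n$ confidences to exceed $1$.
\end{proof}

\appendix
\section{Remaining proofs}\label{app}

\subsection{Proof of Lemma \ref{formula}}
With a dummy variable $x'$, we can write $\exists x$ as $\neg\exists x'\neg\exists x$, and $\forall x$ as $\neg\exists x\neg\exists x'$. So we may assume that $\Phi=f_q$, where $f_0$ is a Boolean formula in the $N=k+q$ binary digits of its argument and
\[
f_i(J)=1-\max\bigl(f_{i-1}(2J),f_{i-1}(2J+1)\bigr).
\]
For $0\le j<2^N$, call $(j,j+1)$ \emph{slot} $j$.

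\emph{Digits.} Put $r_N=s$. For $i=N-1,\dots,0$ let
\[
\beta_i=\clip\bigl(4(r_{i+1}-2^i)+1\bigr),\qquad r_i=r_{i+1}-2^i\beta_i.
\]
On $[j,j+\frac34]$ the $\beta_i$ are the digits of $j$. There $J_i=\sum_{l\ge i}2^{l-i}\beta_l$ equals $\lfloor j/2^i\rfloor$, and $c_i=(\sum_{l<i}\beta_l-i+1)_+$ is the indicator that $2^i$ divides $j+1$. At all times $J_i\le2^N-1$. Let $h_0\in[0,1]$ evaluate $f_0$ on the $\beta_i$, using $1-x$ for negation and $\clip(x+x'-1)$ for conjunction.

\emph{Timing.} Put $D_{N+1}=2s$ and $D_i=2^i-|D_{i+1}-2^i|$ for $i=N,\dots,0$. Then $D_0=2\operatorname{dist}(s,\mathbb Z)$ on $[0,2^N]$, and $D_0\le0$ afterwards. For $0\le i\le q+1$ let
\[
g_i=\clip\bigl((q+2)(2D_0-1)-i\bigr).
\]
Each $g_i$ vanishes outside the middle halves of the slots and equals $1$ at their midpoints. For $i\ge1$, $g_i>0$ implies $g_{i-1}=1$.

\emph{Quantifiers.} For $1\le i\le q$ define
\[
M_i=\bigl(J_i+h_{i-1}-2^N(1-g_i)\bigr)^*,\qquad h_i=\clip(c_i+J_i-M_i).
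\]
Let $h_i[j]=f_i(\lfloor j/2^i\rfloor)$ if $2^i$ divides $j+1$, and $h_i[j]=0$ otherwise. We claim that $h_i=h_i[j]$ at every point of slot $j$ where $g_i=1$. This is clear for $i=0$. Assume it for $i-1$.

The argument of $M_i$ is nonpositive where $g_i=0$. Elsewhere in slot $j'$ it is at most $\lfloor j'/2^i\rfloor+h_{i-1}[j']$, with equality where $g_i=1$. So at a point of slot $j$ with $g_i=1$,
\[
M_i=\max_{j'\le j}\bigl(\lfloor j'/2^i\rfloor+h_{i-1}[j']\bigr).
\]
Earlier blocks of $2^i$ slots contribute at most $J_i$, and the current slot contributes at least $J_i$. Hence $M_i-J_i$ is the maximum of $h_{i-1}[j']$ over the current block so far. If $c_i=0$, then $h_i=0$. If $c_i=1$, the block is complete and this maximum is $\max(f_{i-1}(2J_i),f_{i-1}(2J_i+1))$. This proves the claim.

Finally, put $A_0=\clip(h_q+g_{q+1}-1)$. It equals $g_{q+1}h_q[j]$ in slot $j$ and vanishes outside the slots.\qed

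\subsection{Standard optimizers are runs}
Let all $|x_j|\le1$ and $C\ge1$. Consider
\[
m_{i+1}=\beta m_i+\frac{h_i}{|I_i|}\sum_{j\in I_i}\psi(x_j\cdot w_i)x_j,\qquad w_{i+1}=w_i+m_{i+1},\qquad m_0=0.
\]
Assume that $|w_0|\le C$, $1/C\le h_i\le C$ and $0\le\beta\le1-1/C$, and that the batches $I_i$ in each epoch partition $T$. Measure time in epochs, and let $w(t)$ be the current iterate.

When example $j$ is used, add $h_i\psi(x_j\cdot w_i)/((1-\beta)|I_i|)$ to $\alpha_j$. At the end of each epoch, $W=w_i-w_0+\beta m_i/(1-\beta)$. Since $|m_i|\le C^2$, every iterate in an epoch is within $O(nC^3)$ of every value of $W$ in that epoch. As $\log\psi$ is $1$-Lipschitz, \eqref{R1} and \eqref{R2} hold with $\log Q=O(nC^3)$. In Theorem \ref{program} the number $n$ does not depend on $Q$, so this choice is not circular.

For \eqref{flow}, take $\alpha_j=\frac1n\int_0^t\psi(x_j\cdot w)$ at integer times and $Q=3n$.

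\end{document}
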